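\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\HH}{\mathcal H}
\newcommand{\ep}{\varepsilon}
\newcommand{\wt}{\widetilde}
\renewcommand{\d}{\mathrm d}

\title{Mean-field control with nondegenerate fractional noise: a strict maximum principle and optimal pairs without convexity in the state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the drift control of a mean-field equation in $\R^n$ with noise term $V(X_t)\sigma(\PP_{X_t})\d B^H_t$, where $B^H$ is a fractional Brownian motion with $H>1/2$. The range becomes $H>1/4$ if $\sigma$ is constant, and $H>0$ if $V$ is constant too. For regular coefficients and a compact convex control set, we solve the adjoint equation and prove a Pontryagin maximum principle. Suppose in addition that the Hamiltonian is uniformly convex in the control, that the noise is nondegenerate at the initial point and, when $n\ge2$, that the control acts in all directions and its cost is steep at the boundary of the control set. Then on every time horizon there is an optimal control adapted to $B^H$, so the coupled forward-backward system of the maximum principle is solvable. Moreover, each optimal control is the only global minimiser of the problem linearised at its law. No convexity or monotonicity in the state or in its law is required.
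\end{abstract}

\section{Introduction}
The subject of this paper is the controlled mean-field equation in $\R^n$
\begin{equation}\label{state}
X^u_t=x+\int_0^t b(\PP_{(X^u_s,u_s)},X^u_s,u_s)\d s+\int_0^tV(X^u_s)\sigma(\PP_{X^u_s})\d B^H_s,
\end{equation}
together with the cost
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^T\big(f(\PP_{(X^u_t,u_t)},X^u_t,u_t)+c(u_t)\big)\d t+g(X^u_T,\PP_{X^u_T})\Big].
\end{equation}
Here $B^H$ is a $d$-dimensional fractional Brownian motion, the integral is of Stratonovich type, and $c$ is a convex function which may be zero. We minimise $J$ over the set $\U$ of processes which are progressively measurable for the filtration of $B^H$ and take values in a compact convex set $U\subset\R^m$.

For Brownian noise, mean-field optimisation has been studied intensively since Lasry and Lions \cite{LL}. Carmona and Delarue \cite{CD} proved a maximum principle and solved the associated forward-backward system under convexity assumptions, and Acciaio et al.\ \cite{ABC} allowed dependence on the law of the control. Without convexity in the state, compactness gives optimal controls in a weak sense (Lacker \cite{La}). Nondegenerate noise gives global solvability through parabolic equations: see Delarue \cite{De} and, for costs which are convex along mixtures of laws, Ouyang and Pham \cite{OP}. For first order problems with random coefficients and a quadratic Hamiltonian, Cardaliaguet and Souganidis \cite{CS} constructed optimal trajectories by means of a continuity equation.

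Fractional noise does not lead to a uniformly parabolic equation. Maximum principles for it were obtained by Biagini et al.\ \cite{BHOS}, Han et al.\ \cite{HHS} and Zheng and Hu \cite{ZH}, and a dynamic programming principle by Han et al.\ \cite{HHL}. The work closest to ours is that of Buckdahn and Jing \cite{BJ}. Their main theorem is a first order necessary condition for \eqref{state}--\eqref{cost} with $n=d=1$, $V=1$, $c=0$ and $H>1/2$. It presupposes both an optimal pair and a solution of the adjoint equation. They construct these objects when $\sigma$ is constant, $b,f,g$ satisfy convexity and sign conditions, and $T$ is small. Versions with delay are in \cite{ADH,DWS}, and one in discrete time is in \cite{HL}. Uncontrolled mean-field equations with multiplicative fractional noise are solved in \cite{FZ}, and control problems and mean-field games for Volterra equations are treated in a weak formulation in \cite{Vol}.

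Our main result, Theorem \ref{main}, strengthens the theorem of \cite{BJ} in three ways.
\begin{enumerate}
\item Under the regularity assumption (H1) alone, the adjoint equation has a unique solution, and the necessary condition holds in any dimension and with a noise coefficient which depends on the state. The case $H\le1/2$ is included if $\sigma$ is constant, with $H>1/4$ unless $V$ is constant too.
\item Assume also uniform convexity in the control, that $V(x)\sigma(\PP_{X_0})$ has rank $n$ and, if $n\ge2$, that $\partial_ub$ is uniformly onto and $c$ is steep at $\partial U$. Then an optimal control exists in $\U$ for every $T$. In particular, the coupled system of the maximum principle is solvable on every horizon.
\item Under the same assumptions, stationarity is replaced by a strict global inequality: an optimal control is the only minimiser of the nonconvex problem obtained by linearising in the law.
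\end{enumerate}
To our knowledge, statements 2 and 3 have not been published for any $H\ne1/2$, even in the setting of \cite{BJ}. Both fail without noise (Remark \ref{sharp}).

The heart of the proof is the comparison of two minimisers of the linearised problem. A Cameron--Martin shift acting on $[t,2t]$ can translate the later path of $B^H$ by a constant, up to an error of arbitrarily high order in $t$. This forces the two adjoint processes to agree to infinite order at time zero. A unique continuation argument then shows that they agree at all times. Several ingredients are borrowed. Linearisation in the law comes from potential mean-field games \cite{LL,BC,OP}, and differentiation of a Girsanov shift from Bismut \cite{Bi}. Switching between minimisers, combined with semiconcavity, is classical in deterministic problems \cite{Ma,CaS}. Our logarithmic cut-off recalls Crippa and De Lellis \cite{CDL}, and the passage from weak to strong optimisers is the argument of Yamada and Watanabe \cite{YW}.

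Section 2 collects tools on fractional Brownian motion, flows and functions of measures. Section 3 deals with the state equation. Section 4 contains the adjoint equation, the main theorem and its proof.

\section{Preliminaries}
We write $\|\cdot\|_j$ for the norm of $L^j(\Omega)$. The letter $C$ denotes a constant, and $\Xi\ge1$ a random variable each of whose moments is bounded by a constant. Both may change from line to line. These constants never depend on the controls.

\subsection{Fractional Brownian Motion}
A \emph{basis} is a filtered probability space $(\Omega,\mathcal F,(\G_t),\PP)$ satisfying the usual conditions, with a $d$-dimensional $(\G_t)$-Brownian motion $W$. We put $\E_\tau=\E[\,\cdot\,|\G_\tau]$ and always use optional versions of conditional expectations. With $a=H-1/2$ and a constant $c_H>0$,
\[
B^H_t=\int_0^tK_H(t,s)\d W_s,\qquad
K_H(t,s)=c_Hs^{-a}\Big(t^a(t-s)^a-a\int_s^tr^{a-1}(r-s)^a\d r\Big)
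\]
is a fractional Brownian motion, and it generates the same completed filtration $\mathbb F$ as $W$ \cite[Chapter 5]{Nu}. Let $(K_Hh)(t)=\int_0^tK_H(t,s)h(s)\d s$.

\begin{lemma}\label{shift}
For each integer $M\ge1$ there is $h\in C_c^\infty(1,2)$ such that $k=(K_Hh)'$ is smooth, vanishes on $[0,1]$, and satisfies $|k(s)|\le Cs^{-M-1}$ and $\int_0^\infty k(s)\d s=1$.
\end{lemma}
\begin{proof}
If $a=0$, then $k=h$ and the claim is clear. Otherwise take a nonzero $\chi\ge0$ in $C^\infty_c(1,2)$, and let $\Psi(t)=\int_0^t(t-s)^a\chi(s)\d s$. This function is smooth and nonnegative, vanishes on $[0,1]$, and $\Psi^{(i)}(t)=O(t^{a-i})$ at infinity. For $h(s)=s^a\chi^{(M+1)}(s)$ the formula for $K_H$ gives
$k(t)=c_Ht^a\Psi^{(M+2)}(t)=O(t^{2a-M-2})$, and $2a<1$. We integrate by parts $M+2$ times. The boundary terms vanish, so
\[
\int_0^\infty k(t)\d t=c_H(-1)^{M}a(a-1)\cdots(a-M-1)\int_1^\infty t^{a-M-2}\Psi(t)\d t\ne0 .
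\]
It remains to normalise $h$.
\end{proof}

\subsection{Stochastic Integrals and Flows}
Fix $\alpha\in(0,H)$, with $\alpha>1/2$ if $H>1/2$. We denote the H\"older seminorm by $[\,\cdot\,]_\alpha$, and the sum of the supremum norm and the $1/\alpha$-variation by $|\cdot|_{\rm var}$.

Let $H>1/2$, and fix $\kappa\in(2,\infty)$ with $1/\kappa<H-\alpha$. For deterministic $\varphi$, the Wiener integral $S^\varphi=\int_0^\cdot\varphi\,\d B^H$ satisfies $\|S^\varphi_t-S^\varphi_s\|_j\le C\|\varphi\|_{L^{1/H}(s,t)}$ \cite{MMV}. H\"older's inequality and Kolmogorov's criterion give
\begin{equation}\label{wiener}
\big\|[S^\varphi]_{\alpha,[0,t]}\big\|_j\le C_j\|\varphi\|_{L^\kappa(0,t)},\qquad j<\infty.
\end{equation}
Integrals against $S^\varphi$ are Young integrals, and $|\int_0^\cdot Y\d S^\varphi|_{\rm var}\le C|Y|_{\rm var}[S^\varphi]_\alpha$. For $H\le1/2$ we put $\kappa=2$.

Let $V\in C_b^\infty(\R^n;\R^{n\times l})$ and $N=\int_0^\cdot\sigma_t\d B^H_t$, where $\sigma_t\in\R^{l\times d}$ is deterministic and bounded, and constant if $H\le1/2$. Let $\phi_{s,t}$ be the flow of $\d y=V(y)\d N$, and $\phi_t=\phi_{0,t}$. For constant $V$ it consists of translations.

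For nonconstant $V$ we assume $H>1/4$ and fix $\alpha'\in(\alpha,H)$ close to $H$. The piecewise linear interpolations of $N$ converge to a geometric $\alpha'$-H\"older rough path whose norm has Gaussian tails \cite[Chapter 15]{FV}; for $H>1/2$ this is just $N$. Call an interval \emph{short} if the $1/\alpha'$-variation of this rough path on it is at most $1$. We use two known results.
\begin{itemize}
\item[(F1)] \cite[Chapters 10 and 11]{FV} The maps $\phi_{s,t}$ are smooth diffeomorphisms. They and their derivatives depend continuously on the rough path, locally uniformly. On a short interval $[s,t]$, $|\phi_{s,t}-{\rm id}|$ is at most $C$ times the variation, and each derivative of $\phi_{s,t}^{\pm1}$ is bounded by a deterministic constant.
\item[(F2)] \cite{CLL} The interval $[0,T]$ can be cut into $\mathcal N$ short intervals, where $\E[C^{\mathcal N}]<\infty$ for every $C$. For $H>1/2$ this is Fernique's theorem, since $\mathcal N\le1+T[N]_{\alpha'}^{1/\alpha'}$, and it is uniform for bounded $\sigma_t$.
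\end{itemize}
We say that $\d Y=\beta_t\d t+V(Y)\d N$ if $\eta_t=\phi_t^{-1}(Y_t)$ is absolutely continuous and $\dot\eta_t=D\phi_t(\eta_t)^{-1}\beta_t$. This is the usual flow transformation. By the chain rule it gives the Young equation when $H>1/2$, and it gives the additive equation when $V$ is constant.

\begin{lemma}\label{flow}
Let $\beta(t,y)$ be a possibly random measurable field whose gradient in $y$ is uniformly bounded and Lipschitz in $y$. If $V$ is not constant, let $\beta$ be uniformly bounded. Denote by $\psi_{s,t}$ the flow of the ordinary differential equation with field $\hat\beta(t,y)=D\phi_t(y)^{-1}\beta(t,\phi_t(y))$.
\begin{itemize}
\item[(i)] The maps $t\mapsto\phi_t^{\pm1}-{\rm id}$ are $\alpha$-H\"older with values in $C_b^3$, with norm at most $\Xi$.
\item[(ii)] $D\psi_{s,t}$, its inverse and its Lipschitz constant are bounded by $\Xi$.
\item[(iii)] If $\eta_t=x+\int_0^t\hat\beta(s,\eta_s)\d s+F_t$ with $F$ continuous, then $|\eta_t-\psi_{0,t}(x)|\le\Xi\sup_{s\le t}|F_s|$.
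\end{itemize}
Here $\Xi$ is a function of $W$, and depends on $\beta$ only through its bounds.
\end{lemma}
\begin{proof}
For constant $V$, (i) and (ii) are elementary. Otherwise, composition over the short intervals bounds each derivative of $\phi_t^{\pm1}$ by $C^{\mathcal N}$, and gives $\sup|\phi_t^{\pm1}-\phi_s^{\pm1}|\le\Xi|t-s|^{\alpha'}$. Interpolation between the supremum norm and a derivative of high order gives (i).

The map $\phi_t\circ\psi_{s,t}\circ\phi_s^{-1}$ is the composition of $\phi_{s,t}$ with the flow of the field $(D\phi_{s,r})^{-1}\beta(r,\phi_{s,r})$, $s\le r\le t$. On a short interval the gradient of this field is bounded and Lipschitz with deterministic constants. Gronwall's inequality on each short interval, followed by composition, gives (ii).

For (iii), the path $\zeta=\eta-F$ satisfies $|\dot\zeta_s-\hat\beta(s,\zeta_s)|\le\Xi|F_s|$, and
$\zeta_t-\psi_{0,t}(x)=\int_0^tD\psi_{s,t}(\zeta_s)(\dot\zeta_s-\hat\beta(s,\zeta_s))\d s$.
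\end{proof}

\subsection{Girsanov Transformation}\label{girs}
Take $h,k$ from Lemma \ref{shift}. For $0<t\le T/2$ put $h_t(s)=t^{-H-1/2}h(s/t)$ and $k_t(s)=t^{-1}k(s/t)$. Since $K_H$ is homogeneous of degree $a$,
\begin{equation}\label{scale}
(K_Hh_t)'=k_t,\qquad\|h_t\|_{L^2}=Ct^{-H},\qquad|k_t(s)|\le Ct^Ms^{-M-1},\qquad\lim_{t\downarrow0}\int_t^Tk_t(s)\d s=1 .
\end{equation}
Let $A\in\G_t$, let $\mathbf e\in\R^d$ be a unit vector, and set
\[
\mathcal E^\ep=\exp\Big(\ep1_A\,\mathbf e\cdot\int_t^{2t}h_t\,\d W-\tfrac12\ep^21_A\|h_t\|^2_{L^2}\Big).
\]
The measure $\mathcal E^\ep\PP$ and the process $W-\ep1_A\mathbf e\int_0^\cdot h_t\,\d s$ define a new basis, on which $N$ becomes $N-\ep1_A\int_0^\cdot k_t(s)\sigma_s\mathbf e\,\d s$. An equation driven by $N$ on the new basis is therefore the same equation on the old one with the additional drift
\begin{equation}\label{extra}
-\ep1_Ak_t(s)V(Y_s)\sigma_s\mathbf e .
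\end{equation}
For $H>1/2$ or constant $V$ this is linearity of the integral. In the remaining case it holds for the piecewise linear interpolations, and passes to the limit by (F1), because $K_Hh_t$ is smooth.

\subsection{Differentiability of Functions of Measures}
Let $E$ be $\R^n$ or $\R^n\times U$, and let $\mathcal W_1,\mathcal W_2$ be the Wasserstein distances. We call $\varphi(\mu,z)$, defined on $\mathcal P_2(E)\times E$, \emph{regular} if $\partial_z\varphi(\mu,z)$ and the Lions derivative $\partial_\mu\varphi(\mu,z,y)$ are bounded and Lipschitz in all their arguments, with $\mathcal W_2$ for the measure. The property of $\partial_\mu\varphi$ that we use is
\begin{equation}\label{lions}
\varphi(\PP_{\zeta'},z)-\varphi(\PP_\zeta,z)=\int_0^1\E\big[\partial_\mu\varphi(\PP_{\zeta^\theta},z,\zeta^\theta)\cdot(\zeta'-\zeta)\big]\d\theta,\qquad\zeta^\theta=\zeta+\theta(\zeta'-\zeta).
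\end{equation}
In particular, $\varphi$ is Lipschitz for $\mathcal W_1$. The state and control components of $\partial_\mu\varphi$ are written $(\partial_\mu\varphi)_1$ and $(\partial_\mu\varphi)_2$.

Mix $\mu$ with an atom of mass $\ep$, move the atom around a triangle, divide \eqref{lions} by $\ep$ and let $\ep\to0$. This shows that $\partial_\mu\varphi(\mu,z,\cdot)$ has no circulation. It is thus the gradient of a function $\varphi^\flat(\mu,z,\cdot)$, which we normalise to vanish at a fixed point. For $\mu=\PP_\zeta$ and $\mu'=\PP_{\zeta'}$, \eqref{lions} yields
\begin{equation}\label{flat}
\Big|\varphi(\mu',z')-\varphi(\mu,z')-\int\varphi^\flat(\mu,z,y)(\mu'-\mu)(\d y)\Big|\le C\|\zeta'-\zeta\|_1\big(\|\zeta'-\zeta\|_2+|z'-z|\big).
\end{equation}

\section{Mean-field SDE with multiplicative fractional noise}
The following assumption is in force from now on.

\medskip\noindent\textbf{(H1)} The set $U$ is compact and convex with nonempty interior, and $c:U\to\R$ is continuous and convex. The functions $b,f,g,\sigma$ are regular, and $V\in C_b^\infty$. If $V$ is not constant, then $b$ and $\sigma$ are bounded and $H>1/4$. If $H\le1/2$, then $\sigma$ is constant.
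\medskip

A \emph{control} is a progressively measurable $U$-valued process on some basis. Thus $\U$ consists of the $\mathbb F$-progressive controls. The last term of \eqref{state} means $\int_0^tV(X^u)\d N$ with $N=\int_0^\cdot\sigma(\PP_{X^u_s})\d B^H_s$. For two controls on the same basis we set
\[
d_1=\operatorname*{ess\,sup}_t\|v_t-u_t\|_{4/3},\qquad d_2=\operatorname*{ess\,sup}_t\|v_t-u_t\|_3 .
\]

\begin{theorem}\label{sde}
Under {\rm(H1)}, for each control, \eqref{state} has a unique adapted solution with $\sup_t\|X^u_t\|_2<\infty$. It satisfies $[X^u]_\alpha\le\Xi$ and
\begin{equation}\label{stab}
\sup_t\|X^v_t-X^u_t\|_j\le Cd_j,\qquad j=1,2.
\end{equation}
Moreover, $J(u)$ is a bounded, weakly continuous function of the law of $(W,u)$ on $C([0,T];\R^d)\times L^2(0,T;U)$.
\end{theorem}
\begin{proof}
\textbf{Step 1.} Take two flows of joint laws $\nu_t,\nu'_t$ with state marginals $\mu_t,\mu'_t$ and bounded second moments. Let $X,X'$ solve the equations with these frozen laws and with controls $u,v$. Let $N,N'$ be their drivers, $S=N'-N$, and $\phi$ the flow of $N$. Put
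\begin{equation}\label{hat}
\hat b(t,y,v)=D\phi_t(y)^{-1}b(\nu_t,\phi_t(y),v),\qquad\hat V_t(y)=D\phi_t(y)^{-1}V(\phi_t(y)).
\end{equation}
If $H\le1/2$, then $S=0$; otherwise we use the Young chain rule. In both cases $\eta'_t=\phi_t^{-1}(X'_t)$ satisfies
\begin{equation}\label{etaprime}
\eta'_t=x+\int_0^t\hat b(s,\eta'_s,v_s)\d s+F_t,\qquad
F_t=\int_0^tD\phi_s(\eta'_s)^{-1}\Delta b_s\,\d s+\int_0^t\hat V_s(\eta'_s)\d S_s,
\end{equation}
where $\Delta b_s=b(\nu'_s,X'_s,v_s)-b(\nu_s,X'_s,v_s)$. Lemma \ref{flow}(i), applied to both drivers, bounds the H\"older norms of $X$, $X'$ and $\eta'$ by $\Xi$. Then \eqref{wiener} and Lemma \ref{flow}(iii) give, for each $t$,
\begin{equation}\label{compare}
|X'_t-X_t|\le\Xi\Big(\int_0^t|v_s-u_s|\d s+\Big(\int_0^t\mathcal W_1(\nu_s,\nu'_s)^\kappa\d s\Big)^{1/\kappa}\Big).
\end{equation}
Take $L^2$ norms and raise to the power $\kappa$. With $v=u$ we get convergence of the Picard iteration, and uniqueness. When $V$ is constant, linear growth bounds the second moments of the iterates, so $\sigma(\mu_t)$ is uniformly bounded in every case. H\"older's and Gronwall's inequalities turn \eqref{compare} into \eqref{stab}. The iteration also shows that the law of $(W,u)$ determines that of $(W,u,X^u)$.

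\textbf{Step 2.} For continuity, Skorokhod's theorem lets us assume $(W^i,u^i)\to(W,u)$ a.s. All $W^i$ have the same law, so Lusin's theorem gives
\begin{equation}\label{lusin}
\Psi(W^i)\to\Psi(W)\quad\text{in probability}
\end{equation}
for every measurable $\Psi$ with values in a Polish space. Let $Y(W,v)$ be the solution with laws frozen at those of $(X^u,u)$. It is measurable in $W$, and Lipschitz in $v\in L^2(0,T;U)$ with constant $\Xi(W)$. Approximating $u$ by random variables with finitely many values, we obtain $Y(W^i,u^i)\to X^u$ uniformly, in probability and hence in $L^2$. Now apply \eqref{compare} to $X^{u^i}$ and $Y(W^i,u^i)$. Gronwall's inequality gives $\sup_t\|X^{u^i}_t-X^u_t\|_2\to0$, so $J(u^i)\to J(u)$.
\end{proof}

\begin{remark}\label{couple}
Any two controls can be realised on one basis, conditionally independently given $W$, without changing their joint laws with $W$. This is the construction of \cite{YW}. The conditional law of each control on $[0,t]$, given $W$, depends only on $W|_{[0,t]}$. The product of the two kernels has the same property, so $W$ is a Brownian motion for the joint filtration. We may also add an independent event to $\G_0$.
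\end{remark}

\section{The mean-field stochastic control problem}
\subsection{The adjoint equation and the linearised problem}
Fix a control $u$. Write $X=X^u$, $Z=(X,u)$, $\nu_t=\PP_{Z_t}$ and $\mu_t=\PP_{X_t}$, and let $N,\phi,\hat b,\hat V$ be as in \eqref{hat}. For a control $v$ on any basis, let
\begin{equation}\label{frozen}
\d Y^v_t=b(\nu_t,Y^v_t,v_t)\d t+V(Y^v_t)\d N_t,\qquad Y^v_0=x.
\end{equation}
Then $Y^u=X$. Let $\psi^v$ be the flow of $\hat b(t,\cdot,v_t)$, and $\eta^v_t=\psi^v_{0,t}(x)=\phi_t^{-1}(Y^v_t)$. The Jacobian of \eqref{frozen} along $X$ is $\Phi_t=D\phi_t(\eta^u_t)D\psi^u_{0,t}(x)$. By Lemma \ref{flow}, the $\alpha$-H\"older norms of $\Phi^{\pm1}$ are at most $\Xi$.

Define the Hamiltonian $\HH(\nu,z,p)=f(\nu,z)+p\cdot b(\nu,z)$. Tildes denote an independent copy, $\wt\E$ integrates over that copy, and a colon is the scalar product of matrices. The adjoint equation is
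\begin{equation}\label{adj}
\left\{\begin{aligned}
&p_T=\partial_xg(X_T,\mu_T)+\wt\E[\partial_\mu g(\wt X_T,\mu_T,X_T)],\\
&\Phi_t^\top p_t=\Phi_T^\top p_T+\int_t^T\Phi_s^\top A_s\,\d s,\qquad P_t=\E_t[p_t],\\
&A_t=\partial_xf(\nu_t,Z_t)+\wt\E[(\partial_\mu\HH)_1(\nu_t,\wt Z_t,\wt P_t,Z_t)]+q_t:\partial_\mu\sigma(\mu_t,X_t),\\
&\int_0^Tq_t:\varphi_t\,\d t=\E\int_0^Tp_t\cdot V(X_t)\d S^\varphi_t\quad\text{for all }\varphi\in L^\kappa(0,T;\R^{l\times d}).
\end{aligned}\right.
\end{equation}
The function $q$ is deterministic. If $H\le1/2$, the last line is replaced by $q=0$. Let $\kappa'$ be the exponent conjugate to $\kappa$.

\begin{proposition}\label{adjprop}
Under {\rm(H1)}, \eqref{adj} has a unique solution with $\int_0^T\|A_t\|_\infty\d t<\infty$. It satisfies $\|q\|_{L^{\kappa'}}\le C$, $|A_t|\le\Lambda_t:=C(1+|q_t|)$ and $\sup_t(|p_t|+|P_t|)\le\Xi$.
\end{proposition}
\begin{proof}
Given $A$, the second line defines $p$, and $|p|_{{\rm var},[t,T]}\le\Xi(\|p_T\|_\infty+\int_t^T\|A_s\|_\infty\d s)$. By \eqref{wiener} and duality, the last line defines $q\in L^{\kappa'}$. Testing with $\varphi$ supported in $[t,T]$ gives
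\[
\sup_{s\ge t}\|P_s\|_1+\|q\|_{L^{\kappa'}(t,T)}\le C\Big(\|p_T\|_\infty+\int_t^T\|A_s\|_\infty\d s\Big).
\]
The third line is therefore a fixed point equation for an affine map of $A$, whose linear part $\mathcal L$ satisfies
\[
\int_t^{t'}\|(\mathcal LA)_s\|_\infty\d s\le C(t'-t)^{1/\kappa}\int_t^T\|A_s\|_\infty\d s .
\]
We solve it by contraction, going backward from $T$ over intervals of a fixed small length. The bounds follow, that on $P$ by Doob's inequality.
\end{proof}

\begin{remark}\label{bsde}
For $u\in\U$, martingale representation turns the second line of \eqref{adj} into the BSDE
\[
\Phi_t^\top P_t=\Phi_T^\top P_T+\int_t^T\Phi_s^\top A_s\,\d s-\int_t^T\beta_s\,\d W_s .
\]
Let $n=d=1$, $V=1$ and $H>1/2$. For $F\in L^2(\Omega)$ with first chaos kernel $F^{(1)}$, put $\mathcal D_tF=\int_0^t\partial_tK_H(t,s)F^{(1)}(s)\d s$. Then $\E[FS^\varphi_T]=\int_0^T\varphi_t\mathcal D_tF\,\d t$, so $\mathcal D_tF$ extends the expected Malliavin derivative $\E[\mathbb D^H_tF]$. Integration by parts and Fubini's theorem give $q_t=\mathcal D_tp_t=\mathcal D_tP_t$. Since $\dot\Phi=\partial_xb\,\Phi$, the product rule shows that \eqref{adj} is the adjoint equation of \cite{BJ}.
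\end{remark}

For $z=(y,v)\in\R^n\times U$ we define
\begin{align*}
\ell(t,z)&=f(\nu_t,z)+\E[\HH^\flat(\nu_t,Z_t,P_t,z)]+q_t:\sigma^\flat(\mu_t,y),\\
\gamma(y)&=g(y,\mu_T)+\E[g^\flat(X_T,\mu_T,y)].
\end{align*}
The \emph{problem linearised at $u$} is to minimise
\begin{equation}\label{lin}
I^u(v)=\E\Big[\int_0^T\big(\ell(t,Y^v_t,v_t)+c(v_t)\big)\d t+\gamma(Y^v_T)\Big].
\end{equation}
Only the dependence on the law has been linearised, and $I^u$ is in general not convex. In $\ell$ and in the third line of \eqref{adj}, $P$ can be replaced by $p$. Hence $\ell$ and $\gamma$ depend only on the law of $(W,u)$. Their first derivatives are bounded and Lipschitz. The constants are uniform, except that the bound for $\partial_y\ell$ and its Lipschitz constant in $y$ are $\Lambda_t$. Note also that $\partial_y\ell(t,Z_t)=A_t$ and $\nabla\gamma(X_T)=p_T$.

Put $\hat\ell(t,y,v)=\ell(t,\phi_t(y),v)$ and $\hat\gamma=\gamma\circ\phi_T$, and introduce the pathwise remaining cost
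\[
\mathcal C^v(t,y)=\int_t^T\big(\hat\ell(s,\psi^v_{t,s}(y),v_s)+c(v_s)\big)\d s+\hat\gamma(\psi^v_{t,T}(y)),\qquad\mathcal C^v=\mathcal C^v(0,x).
\]
By Lemma \ref{flow}, $\nabla\mathcal C^v(t,\cdot)$ is bounded and Lipschitz with constant $\Xi$. The process $\hat p^v_t=\nabla\mathcal C^v(t,\eta^v_t)$ solves
\begin{equation}\label{phat}
-\frac{\d}{\d t}\hat p^v_t=\partial_y\hat b(t,\eta^v_t,v_t)^\top\hat p^v_t+\partial_y\hat\ell(t,\eta^v_t,v_t),\qquad\hat p^v_T=\nabla\hat\gamma(\eta^v_T).
\end{equation}
If $\eta_0=x$ and $\dot\eta_t=\hat b(t,\eta_t,v_t)+r_t$, differentiation of $\mathcal C^v(t,\eta_t)$ gives
\begin{equation}\label{ident}
\int_0^T\big(\hat\ell(t,\eta_t,v_t)+c(v_t)\big)\d t+\hat\gamma(\eta_T)=\mathcal C^v+\int_0^T\nabla\mathcal C^v(t,\eta_t)\cdot r_t\,\d t .
\end{equation}
Finally, define $P^v$ by $D\phi_t(\eta^v_t)^\top P^v_t=\E_t[\hat p^v_t]$, and let
\[
G(t,y,v,p)=\partial_v\ell(t,y,v)+\partial_ub(\nu_t,y,v)^\top p,\qquad G^v_t=G(t,Y^v_t,v_t,P^v_t).
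\]
The chain rule shows that $\hat p^u_t=D\phi_t(\eta^u_t)^\top p_t$, so $P^u=P$.

\begin{lemma}\label{expand}
For any controls $v,w$ on one basis,
\[
\Big|I^u(w)-I^u(v)-\E\int_0^T\big(G^v_t\cdot(w_t-v_t)+c(w_t)-c(v_t)\big)\d t\Big|\le\E\Big[\Xi\int_0^T|w_t-v_t|^2\d t\Big].
\]
\end{lemma}
\begin{proof}
Use \eqref{ident} with $\eta=\eta^w$ and $r_t=\hat b(t,\eta^w_t,w_t)-\hat b(t,\eta^w_t,v_t)$. It gives
\[
\mathcal C^w-\mathcal C^v=\int_0^T\big(\hat\ell(t,\eta^w_t,w_t)-\hat\ell(t,\eta^w_t,v_t)+c(w_t)-c(v_t)+\nabla\mathcal C^v(t,\eta^w_t)\cdot r_t\big)\d t .
\]
By Lemma \ref{flow}(iii), $\sup|\eta^w-\eta^v|\le\Xi\int_0^T|w-v|\d t$. Expand $\hat\ell$ and $\hat b$ in the control, replace $\eta^w$ by $\eta^v$, and take expectations.
\end{proof}

\begin{proposition}\label{linprop}
Under {\rm(H1)}, for every control $v$ on the same basis as $u$,
\[
\big|J(v)-J(u)-\big(I^u(v)-I^u(u)\big)\big|\le Cd_1d_2 .
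\]
\end{proposition}
\begin{proof}
Let $X'=X^v$ and $Z'=(X',v)$, with laws $\mu'_t$ and $\nu'_t$. We use the notation of \eqref{etaprime} and put
\begin{align*}
\mathcal C'&=\int_0^T\big(\ell(t,Z'_t)+c(v_t)\big)\d t+\gamma(X'_T),\\
\mathcal R&=\E\int_0^Tp_t\cdot\Delta b_t\,\d t+\int_0^Tq_t:\big(\sigma(\mu'_t)-\sigma(\mu_t)\big)\d t .
\end{align*}
\textbf{Step 1.} Apply \eqref{flat} to $f,b,\sigma,g$, and use \eqref{stab}. By the definition of $\ell$ and $\gamma$,
\[
\E[\mathcal C']-I^u(u)=J(v)-J(u)+\mathcal R+O(d_1d_2).
\]
\textbf{Step 2.} It remains to show that $\E[\mathcal C']-I^u(v)=\mathcal R+O(d_1d_2)$. Let $\varpi=d_1+\int_0^T|v-u|\d t$, so that $\|\varpi\|_2\le Cd_2$, and let $\zeta=\eta'-\eta^v$. From \eqref{etaprime}, \eqref{stab} and Lemma \ref{flow} we obtain in turn
\[
[S]_\alpha+|F|_{\rm var}+\sup|\zeta|\le\Xi d_1,\qquad|\eta'-\eta^u|_{\rm var}\le\Xi\varpi,\qquad|\hat V(\eta')-\hat V(\eta^u)|_{\rm var}\le\Xi\varpi .
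\]
Write $\simeq$ for equality up to $\Xi d_1\varpi$. Taylor's formula gives $\zeta_t\simeq\int_0^t\partial_y\hat b(s,\eta^u_s,u_s)\zeta_s\d s+F_t$, uniformly in $t$. The total variation of $\hat p^u$ is at most $\Xi$. Integrating by parts with \eqref{phat}, we find
\begin{align*}
\mathcal C'-\mathcal C^v&\simeq\int_0^T\partial_y\hat\ell(t,\eta^u_t,u_t)\cdot\zeta_t\,\d t+\hat p^u_T\cdot\zeta_T\simeq\int_0^T\hat p^u_t\cdot\d F_t\\
&\simeq\int_0^Tp_t\cdot\Delta b_t\,\d t+\int_0^Tp_t\cdot V(X_t)\d S_t .
\end{align*}
By \eqref{adj}, the last line has expectation $\mathcal R$.
\end{proof}

We shall use two consequences. First, Lemma \ref{expand} and the convexity of $c$ give, for $\theta\in[0,1]$,
\begin{equation}\label{convexvar}
J(u+\theta(v-u))-J(u)\le\theta\,\E\int_0^T\big(G^u_t\cdot(v_t-u_t)+c(v_t)-c(u_t)\big)\d t+C\theta^2 .
\end{equation}
Second, let $u^\theta$ equal $v$ on an event of $\G_0$ which has probability $\theta$ and is independent of $(W,u,v)$, and equal $u$ elsewhere. For the pair $(u,u^\theta)$ we have $d_1d_2\le C\theta^{3/4+1/3}$, and therefore
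\begin{equation}\label{mix}
J(u^\theta)-J(u)=\theta\big(I^u(v)-I^u(u)\big)+O(\theta^{13/12}).
\end{equation}

\subsection{The maximum principle}
For square integrable random variables $\xi,v,\zeta$ with values in $\R^n$, $U$ and $\R^n$, put
\[
\mathbf G(\xi,v,\zeta)=\partial_u\HH(\PP_{(\xi,v)},\xi,v,\zeta)+\wt\E\big[(\partial_\mu\HH)_2(\PP_{(\xi,v)},\wt\xi,\wt v,\wt\zeta,\xi,v)\big].
\]
This is the $L^2$ gradient of $v\mapsto\E[\HH(\PP_{(\xi,v)},\xi,v,\zeta)]$, and $G^u_t=\mathbf G(X_t,u_t,P_t)$. Let $\Pi\subset\R^n$ be a set in which all the processes $P^v$ above take their values, whatever $u$ and $v$. Explicit choices are given in Remark \ref{hyp}.

\medskip\noindent\textbf{(H2)} There is $\lambda>0$ such that, for all $\xi,v,v'$ and all $\Pi$-valued $\zeta$,
\[
\E\big[(\mathbf G(\xi,v',\zeta)-\mathbf G(\xi,v,\zeta))\cdot(v'-v)\big]\ge\lambda\|v'-v\|_2^2 .
\]
\textbf{(H3)} The matrix $\Sigma_0=V(x)\sigma(\mu_0)$ has rank $n$, where $\mu_0$ is the unit mass at $x$.

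\medskip\noindent\textbf{(H4)} If $n\ge2$, then $\partial_ub\,(\partial_ub)^\top$ is uniformly positive definite, $c$ is $C^2$ in the interior of $U$, and $|\nabla c(v)|\to\infty$ as $v\to\partial U$. Nothing is assumed if $n=1$.
\medskip

\begin{theorem}\label{main}
Let $T>0$ be arbitrary and assume {\rm(H1)}.
\begin{itemize}
\item[(i)] If $u^*\in\U$ is optimal, with state $X^*$, and $P$ is given by the unique solution of \eqref{adj}, then $\d t\otimes\d\PP$-a.e.
\begin{equation}\label{vi}
\mathbf G(X^*_t,u^*_t,P_t)\cdot(v-u^*_t)+c(v)-c(u^*_t)\ge0\qquad\text{for all }v\in U.
\end{equation}
\end{itemize}
Assume in addition {\rm(H2)--(H4)}.
\begin{itemize}
\item[(ii)] An optimal control exists in $\U$. Hence the coupled system \eqref{state}, \eqref{adj}, \eqref{vi} has a solution on $[0,T]$ with $(X^*,u^*,P)$ adapted to $B^H$. Every minimising sequence in $\U$ has a subsequence which converges in $L^2(\d t\otimes\d\PP)$ to an optimal control.
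\item[(iii)] Every optimal $u^*\in\U$ satisfies
\[
I^{u^*}(v)>I^{u^*}(u^*)\qquad\text{for all }v\in\U\text{ not a.e.\ equal to }u^*.
\]
\item[(iv)] Suppose moreover that $b$ and $\sigma$ do not depend on the law, and that $\nu\mapsto\int f(\nu,z)\nu(\d z)$ and $\mu\mapsto\int g(y,\mu)\mu(\d y)$ are convex along mixtures. Then the optimal control is unique, and $u\in\U$ is optimal if and only if it minimises $I^u$ over $\U$.
\end{itemize}
\end{theorem}

\begin{remark}\label{hyp}
(a) Take $n=d=1$, $V=1$, $c=0$ and $H>1/2$. Then (H1) consists of the regularity assumptions of \cite{BJ}, together with the Lipschitz continuity of the derivatives of $g$, which is used there for solvability. A control which is optimal for the open set ${\rm int}\,U$ is optimal for $U$ by continuity, and \eqref{vi} becomes the equation $\mathbf G=0$ of \cite{BJ}. Here (H4) is void and (H3) reads $\sigma(\mu_0)\ne0$.

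(b) One can always take $\Pi=\R^n$. This essentially requires $b$ to be affine in the control. An example is $b=b_0+b_1u$ and $f=f_0+|u|^2/2$, with $b_0,b_1,f_0$ functions of the state and its law. If $V$ is constant, the flows $\psi^v$ have deterministic bounds. Then $|P^v|\le K$, where $K$ depends only on $T$, $H$, $V$, the dimensions and the bounds for the derivatives in the state and its law. We can take $\Pi=\{|p|\le K\}$, which allows nonlinear $b$.

(c) In the setting of (a), let $\sigma$ be constant and $\partial_xf$, $(\partial_\mu f)_1$, $(\partial_\mu b)_1$, $\partial_xg$, $\partial_\mu g\ge0$, as in the solvability theorem of \cite{BJ}. The iteration in Proposition \ref{adjprop} preserves positivity, so $\Pi=[0,K]$ is allowed. Then (H2) is the inequality used in \cite{BJ} to solve $\mathbf G=0$ for the control.

(d) For $n\ge2$, (H4) holds with $b=b_0+u$, $U$ the unit ball and $c(v)=-\sqrt{1-|v|^2}$.
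\end{remark}

\subsection{Uniqueness for the linearised problem}
\begin{proposition}\label{unique}
Assume {\rm(H1)--(H4)}, and let $I=I^u$ for some control $u$. Let $u^1,u^2$ be controls on one basis, each attaining the infimum $I_*$ of $I$ over all controls on all bases. Then $u^1=u^2$ a.e.
\end{proposition}
\begin{proof}
We write the superscript $i$ for $u^i$ and put
\[
\delta_t=\eta^2_t-\eta^1_t,\qquad\pi_t=\E_t[\hat p^2_t-\hat p^1_t],\qquad Q_t=|\delta_t|+|\pi_t|,\qquad R_t=\int_0^tQ_s\,\d s .
\]
The process $Q$ is c\`adl\`ag and bounded by $\Xi$. Throughout this proof $\Xi$ is a function of $W$. By Doob's inequality, $\sup_t\E_t[\Xi]$ is a variable of the same kind.

\textbf{Step 1. First order estimates.} Apply (H2) to the triple $(X_t,u_t,P_t)$, changed to $(y,v,p)$ and to $(y,v',p)$ on an independent event of probability $\ep$. Dividing by $\ep$ and letting $\ep\to0$, we get
\begin{equation}\label{mono}
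\big(G(t,y,v',p)-G(t,y,v,p)\big)\cdot(v'-v)\ge\lambda|v'-v|^2,\qquad p\in\Pi .
\end{equation}
By Lemma \ref{expand} and convex perturbation, almost everywhere
\begin{equation}\label{vii}
G^i_t\cdot(v-u^i_t)+c(v)-c(u^i_t)\ge0\qquad\text{for all }v\in U.
\end{equation}
Thus $u^i_t$ is the only minimiser of $v\mapsto\ell(t,Y^i_t,v)+c(v)+P^i_t\cdot b(\nu_t,Y^i_t,v)$.

Testing each inequality \eqref{vii} with the other control gives $(G^2_t-G^1_t)\cdot(u^2_t-u^1_t)\le0$ and $|c(u^2_t)-c(u^1_t)|\le\Xi|u^2_t-u^1_t|$. Together with \eqref{mono} and Lemma \ref{flow}(iii), this yields
\begin{equation}\label{first}
|u^2_t-u^1_t|+|c(u^2_t)-c(u^1_t)|\le\Xi Q_t,\qquad|\delta_t|\le\Xi R_t .
\end{equation}
So it suffices to prove that $R_T=0$.

Subtract the two equations \eqref{phat} and take optional projections. The right-hand side is bounded by $\Xi(Q_t+\Lambda_t|\delta_t|)$. Hence, for stopping times $\tau\le\tau'\le T$,
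\begin{equation}\label{mart}
|\pi_\tau-\E_\tau[\pi_{\tau'}]|\le\E_\tau[\Xi R_{\tau'}].
\end{equation}

\textbf{Step 2. Switching.} Let $\Delta(t,y)=\mathcal C^2(t,y)-\mathcal C^1(t,y)$. Let $\tau\le T$ be a stopping time and $w$ a control equal to $u^1$ after $\tau$. On an event $A\in\G_\tau$ we may use $u^2$ after $\tau$ instead. The resulting cost $I(w)+\E[1_A\Delta(\tau,\eta^w_\tau)]$ is at least $I_*$. Therefore
\begin{equation}\label{switch}
\E\big[\big(\E_\tau[\Delta(\tau,\eta^w_\tau)]\big)^-\big]\le I(w)-I_* .
\end{equation}
With $w=u^1$ we get $\E_\tau[\Delta(\tau,\eta^1_\tau)]\ge0$. By symmetry, $\E_\tau[\Delta(\tau,\eta^2_\tau)]\le0$. Taylor's formula at $\eta^2_\tau$ then shows that, for bounded $\G_\tau$-measurable $z$,
\begin{equation}\label{taylor}
\E_\tau[\Delta(\tau,\eta^1_\tau+z)]\le\pi_\tau\cdot(z-\delta_\tau)+\E_\tau[\Xi]\big(|z|^2+|\delta_\tau|^2\big).
\end{equation}
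Taking $z=0$ and using right continuity, we have almost surely, for all $t$,
\begin{equation}\label{onesided}
\pi_t\cdot\delta_t\le\Xi|\delta_t|^2 .
\end{equation}
Since $\mathcal C^i(t,\cdot)$ is Lipschitz, the two sign conditions also give $|\E_t[\mathcal C^2(t,\eta^2_t)-\mathcal C^1(t,\eta^1_t)]|\le\Xi|\delta_t|$. We add the costs paid before $t$ and use \eqref{first} to obtain
\begin{equation}\label{gap}
|\E_t[\mathcal C^2-\mathcal C^1]|\le\Xi R_t .
\end{equation}

\textbf{Step 3. Vanishing of infinite order at time zero.} The process $u^i$ is also a control on the shifted basis of Section \ref{girs}. Put $\Sigma^i_s=\hat V_s(\eta^i_s)\sigma(\mu_s)$. By \eqref{extra} and \eqref{ident}, its cost there is
\[
\E\Big[\mathcal E^\ep\Big(\mathcal C^i-\ep1_A\int_t^Tk_t(s)\,\hat p^i_s\cdot\Sigma^i_s\mathbf e\,\d s\Big)\Big]+O(\ep^2),
\]
for fixed $t$. This is minimal at $\ep=0$. Since $A\in\G_t$ and $\mathbf e$ are arbitrary,
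\begin{equation}\label{envelope}
\E_t\Big[\mathcal C^i\int_t^{2t}h_t\,\d W\Big]=\E_t\int_t^Tk_t(s)(\Sigma^i_s)^\top\hat p^i_s\,\d s .
\end{equation}

Subtract these two identities. On the left we condition on $\G_{2t}$ and use \eqref{gap}. On the right we condition on $\G_s$ and use $|\Sigma^2_s-\Sigma^1_s|\le\Xi|\delta_s|$, $|\Sigma^1_s-\Sigma_0|\le\Xi s^\alpha$ and \eqref{mart}. The result is
\[
\Big|\int_t^Tk_t(s)\d s\Big|\,|\Sigma_0^\top\pi_t|\le\E_t\Big[\Xi R_{2t}\Big|\int_t^{2t}h_t\,\d W\Big|+\Xi\int_t^T|k_t(s)|\big(s^\alpha Q_s+R_s\big)\d s\Big].
\]
By (H3), $\Sigma_0^\top$ is injective. With \eqref{scale}, \eqref{first} and H\"older's inequality we conclude that, for all $j,M$ and all small $t$,
\[
\|Q_t\|_j\le C_{j,M}\Big(t^{-H}\|R_{2t}\|_{2j}+t^M\int_t^Ts^{-M-1}\big(s^\alpha\|Q_s\|_{2j}+\|R_s\|_{2j}\big)\d s\Big).
\]

Suppose that $\|Q_t\|_j=O(t^\beta)$ for all $j$, as is true for $\beta=0$. Choosing $M>\beta+1$, we obtain the same statement with $\beta+\min(\alpha,1-H)$ in place of $\beta$. So it holds for every $\beta$. By \eqref{first} and \eqref{mart}, for every $\beta$ and every stopping time $\tau$,
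\begin{equation}\label{flatness}
\E[Q_{\tau\wedge t}]\le C_\beta t^\beta,\qquad0\le t\le T .
\end{equation}
In particular $Q_0=0$.

\textbf{Step 4. Localisation.} Fix one $\Xi$ which is valid in Lemma \ref{expand} and in Steps 1 and 2. We also require it to bound $Q$, $|G^i|$, $|D\phi|$, the first derivatives of $\hat b$ and their Lipschitz constants. Since $\Xi$ is a function of $W$, the martingale $\E_t[\Xi]$ is continuous. For $L>\E[\Xi]$ let
\[
\rho_L=\inf\{t:\E_t[\Xi]\ge L\}\wedge T .
\]
Almost surely $\rho_L=T$ for large $L$, so it suffices to prove $R_{\rho_L}=0$. Up to time $\rho_L$, conditioning allows us to replace $\Xi$ by $L$ in any inequality between adapted quantities. Constants may now depend on $L$.

\textbf{Step 5. The case $n=1$.} Exchange $u^1_t$ and $u^2_t$ wherever $\delta_t<0$. Since $\dot\eta^1=\dot\eta^2$ a.e.\ on $\{\delta=0\}$, the new states are $\eta^1\wedge\eta^2$ and $\eta^1\vee\eta^2$. The sum of the two costs is unchanged, so both new controls are minimisers, and $|u^2-u^1|$ is unchanged. We may thus assume $\delta\ge0$.

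Let $\tau$ be a stopping time. We claim that $\pi_\tau\le0$ on $\{\delta_\tau=0\}$. On this event put $\tau'=\inf\{s\ge\tau:\delta_s>0\}\wedge T$. If $\tau'<T$, then $\pi_{\tau'}\le0$ by \eqref{onesided} and right continuity. If $\tau'=T$, then $\delta_T=0$ and $\pi_T=0$.

On $[\tau,\tau']$ the two states agree, and so do the two drifts, a.e. If $u^1_s\ne u^2_s$ at such a time, the strict minimum property of Step 1 would make each control strictly cheaper than the other for $\ell+c$. Hence $u^1=u^2$ a.e.\ on $[\tau,\tau']$, and \eqref{phat} gives
\[
\pi_\tau=\E_\tau\Big[\exp\Big(\int_\tau^{\tau'}\partial_y\hat b(s,\eta^1_s,u^1_s)\d s\Big)\pi_{\tau'}\Big]\le0 .
\]
The exponential is bounded by a variable with all moments, by Lemma \ref{flow}(ii). This proves the claim.

Now take $\tau=t\wedge\rho_L$. The claim and \eqref{onesided} give $\pi_\tau^+\le L\delta_\tau$. By \eqref{mart} and $\pi_0=0$, $|\E[\pi_\tau]|\le L\,\E[R_\tau]$. Since $|\pi|=2\pi^+-\pi$,
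\[
\E[Q_{t\wedge\rho_L}]\le C\,\E[R_{t\wedge\rho_L}]\le C\int_0^t\E[Q_{s\wedge\rho_L}]\d s .
\]
Gronwall's inequality gives $R_{\rho_L}=0$.

\textbf{Step 6. The case $n\ge2$: an inequality for test processes.} We show that there are $\ep_0,C_1>0$ with the following property. Let $r>0$, and let $\tau\le\rho_L$ be a stopping time with $R_\tau\le r$. Let $y$ be adapted and absolutely continuous, with values in $[0,1]$, $y_0=0$ and $r(1+|\dot y_t|)\le\ep_0$ a.e.\ on $[0,\tau]$. Then
\begin{equation}\label{key}
\E\big[Q_\tau1_{\{y_\tau=1\}}\big]\le C_1r\Big(1+\E\int_0^\tau\dot y_t^2\,\d t\Big).
\end{equation}

By \eqref{vii}, $-G^1_t$ is a subgradient at $u^1_t$ of $c$, extended by $+\infty$ outside $U$. A convex function whose gradient blows up at the boundary of its domain has no subgradient there \cite[Theorem 26.1]{Ro}. So $G^1_t+\nabla c(u^1_t)=0$. Before $\rho_L$, the control $u^1_t$ therefore stays in $\{|\nabla c|\le L\}$, a compact subset of ${\rm int}\,U$.

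Let $z_t=\pm\sqrt n(L+1)r\,y_t\mathbf e_k$, where $\mathbf e_k$ is a coordinate vector of $\R^n$. By (H4), $\partial_v\hat b(t,\eta^1_t,u^1_t)$ has an adapted right inverse $\Theta_t$ which is bounded before $\rho_L$. Consider the map
\[
\zeta\mapsto\zeta-\big(\hat b(t,\eta^1_t+z_t,u^1_t+\Theta_t\zeta)-\hat b(t,\eta^1_t,u^1_t)-\dot z_t\big).
\]
Its derivative is bounded by $C(|z_t|+|\zeta|)$, and its value at $0$ by $C(|z_t|+|\dot z_t|)$. For small $\ep_0$ it is a contraction of a small fixed ball. Its fixed point $\zeta_t$ defines a control $w_t=u^1_t+\Theta_t\zeta_t$ on $[0,\tau]$, which we continue by $u^1$. On $[0,\tau]$ we have $\eta^w=\eta^1+z$ and $|w-u^1|\le Cr(1+|\dot y|)$.

By Lemma \ref{expand} and Taylor's formula for $c$, $I(w)-I_*\le Cr^2(1+\E\int_0^\tau\dot y^2\d t)$. Thus \eqref{switch} and \eqref{taylor} give
\[
\E\big[(\pi_\tau\cdot(\delta_\tau-z_\tau))^+\big]\le Cr^2\Big(1+\E\int_0^\tau\dot y_t^2\,\d t\Big).
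\]
We have $|\delta_\tau|\le Lr$. So on $\{y_\tau=1\}$ one of the $2n$ choices of $z$ satisfies $\pi_\tau\cdot(\delta_\tau-z_\tau)\ge r|\pi_\tau|$. Summing over these choices proves \eqref{key}.

\textbf{Step 7. The case $n\ge2$: unique continuation.} Put $\Gamma=2C_1$, $\ep_1=\ep_0\Gamma e^{-\Gamma}/2$ and
\[
\rho=\rho_L\wedge\inf\{t:Q_t\ge\ep_1\},\qquad\tau_r=\inf\{t:R_t\ge r\},\qquad\omega(r)=\frac1r\,\E\big[Q_{\tau_r}1_{\{R_\rho\ge r\}}\big],
\]
for $0<r\le\ep_0/2$. Since $\d R=Q\,\d t$, a change of variables gives
\begin{equation}\label{cv}
\E\int_0^\rho\frac{Q_t^2}{R_t^2}1_{\{r'<R_t<r\}}\d t=\int_{r'}^r\omega(s)\frac{\d s}{s},\qquad0<r'<r .
\end{equation}
We apply \eqref{key} twice with $\tau=\tau_r\wedge\rho$.

First let $\ep\in(0,1)$ and $y_t=\min(1,t/r^\ep)$, which is allowed for small $r$. The contribution of $\{\tau<r^\ep\}$ to $\E[Q_\tau]$ is $O(r)$, by \eqref{flatness} with $\beta=1/\ep$. Since also $\omega(r)\le L/r$, we get
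\begin{equation}\label{slow}
\omega(r)\le C_\ep r^{-\ep},\qquad0<r\le\ep_0/2 .
\end{equation}

Next let $y_t=\min\{1,(1+\Gamma^{-1}\log(R_t/r))^+\}$. Before $\rho$ we have $r\dot y_t\le e^\Gamma\ep_1/\Gamma=\ep_0/2$, so this choice is allowed. By \eqref{key} and \eqref{cv},
\[
\omega(r)\le C_1+\frac{C_1}{\Gamma^2}\int_{re^{-\Gamma}}^r\omega(s)\frac{\d s}s\le C_1+\frac12\sup_{[re^{-\Gamma},r]}\omega .
\]
Iterating $i$ times and using \eqref{slow}, we find $\omega(r)\le2C_1+C_\ep2^{-i}e^{i\ep\Gamma}r^{-\ep}$. Choose $\ep\Gamma<\log2$ and let $i\to\infty$. Then $\omega\le2C_1$.

On $\{R_\rho\ge r\}$ we have $\log(r/r')=\int_{\tau_{r'}}^{\tau_r}Q_t/R_t\,\d t$. The Cauchy--Schwarz inequality and \eqref{cv} give
\[
\PP(R_\rho\ge r)\log^2(r/r')\le2C_1T\log(r/r').
\]
Letting $r'\to0$, we conclude that $R_\rho=0$ a.s.

Finally, apply \eqref{key} with $\tau=\rho$ and $y_t=\min(1,t/t_0)$. Let $r\to0$ and then $t_0\to0$. Together with $Q_0=0$, this gives $Q_\rho=0$ a.s. But $Q_\rho\ge\ep_1$ on $\{\rho<\rho_L\}$ by right continuity. Hence $\rho=\rho_L$, and $R_{\rho_L}=0$.
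\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem \ref{main}]
Part (i) follows from Proposition \ref{adjprop} and \eqref{convexvar}. Divide by $\theta$, let $\theta\to0$, and take $v$ equal to a point of a countable dense subset of $U$ on an arbitrary progressive set, and to $u^*$ elsewhere.

Now assume (H2)--(H4). Let $J_*$ be the infimum of $J$ over all controls on all bases.

\textbf{Step 1. Compactness.} Suppose $J(u)\le J_*+\ep^2$, with $0<\ep\le1$. By \eqref{convexvar} with $\theta=\ep$, for every control $v$ on the same basis,
\[
\E\int_0^T\big(G^u_t\cdot(v_t-u_t)+c(v_t)-c(u_t)\big)\d t\ge-C\ep .
\]
Let $0<s<T$. Take first $v_t=u_{t-s}$ for $t\ge s$, and then $v_t=\E_t[u_{t+s}]$ for $t\le T-s$, with $v_t=u_t$ at the remaining times. Add the two inequalities. After Jensen's inequality the terms in $c$ cancel, and
\[
\E\int_0^{T-s}(G^u_{t+s}-G^u_t)\cdot(u_{t+s}-u_t)\d t\le C\ep .
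\]
By (H2) and the regularity of $b$ and $f$,
\[
\lambda\int_0^{T-s}\|u_{t+s}-u_t\|_2^2\,\d t\le C\ep+C\int_0^{T-s}\big(\|X_{t+s}-X_t\|_2+\|P_{t+s}-P_t\|_1\big)\d t .
\]

The processes $X$ and $\Phi^{-1}$ are H\"older continuous with constant $\Xi$. Also $\Phi_t^\top P_t=\mathcal M_t-\int_0^t\Phi_r^\top A_r\,\d r$ for a martingale $\mathcal M$ with $\|\mathcal M_T\|_2\le C$. Orthogonality of increments gives $\int_0^{T-s}\|\mathcal M_{t+s}-\mathcal M_t\|_2^2\,\d t\le Cs$, and $\int_t^{t+s}|A_r|\d r\le Cs^{1/\kappa}$. Hence, for some $\beta>0$,
\[
\int_0^{T-s}\|u_{t+s}-u_t\|_2^2\,\d t\le C(\ep+s^\beta).
\]
It follows that the mean square distance between $u$ and its averages over a uniform grid of mesh $s$ is at most $C(\ep+s^\beta)$. These averages lie in a fixed compact subset of $L^2(0,T;U)$. So along any sequence with $J(u^i)\to J_*$, the laws of $u^i$ are totally bounded for the Prokhorov metric, and a subsequence of $(W^i,u^i)$ converges in law to some $(W,u)$.

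The independence of the increments of $W$ after $t$ from $(W,\int_0^\cdot u\,\d s)|_{[0,t]}$ passes to the limit. Thus $u$ is a control for the augmented filtration of this pair, a progressive version being given by left derivatives. By Theorem \ref{sde}, $J(u)=J_*$.

\textbf{Step 2. Adaptedness.} Let $u$ be any control with $J(u)=J_*$. By Remark \ref{couple} and \eqref{mix}, it minimises $I^u$ over all controls on all bases. Two copies of $u$ which are conditionally independent given $W$ both minimise this functional, so they coincide by Proposition \ref{unique}. Hence $u=\Psi(W)$ for a measurable $\Psi$. The variable $\int_0^tu\,\d s$ then equals its conditional expectation given $W$, which depends only on $W|_{[0,t]}$. Therefore $u$ has a version in $\U$. This proves existence, and shows that $\inf_\U J=J_*$.

If $(u^i)\subset\U$ is minimising, a subsequence of $(W,u^i)$ converges in law to such a pair $(W,\Psi(W))$. Skorokhod's theorem and \eqref{lusin} show that $u^i-\Psi(W)\to0$ in law, hence in $L^2(\d t\otimes\d\PP)$. This completes (ii).

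\textbf{Step 3. Strictness and sufficiency.} An optimal $u^*\in\U$ has cost $J_*$. As in Step 2, it minimises $I^{u^*}$ over all bases, and Proposition \ref{unique} gives (iii).

Under the assumptions of (iv), the laws generated by $u^\theta$ are the mixtures of those generated by $u$ and $v$. So $J(u^\theta)\le(1-\theta)J(u)+\theta J(v)$, and \eqref{mix} gives
\[
J(v)-J(u)\ge I^u(v)-I^u(u).
\]
This proves sufficiency. Combined with (iii), it also proves uniqueness.
\end{proof}

\begin{remark}\label{sharp}
Assumption (H3) cannot be dropped. Let $n=1$, $T=1$, $x=0$, $U=[-2,2]$, $V=1$, $b=u$, $f=u^2/2$, $c=0$ and
\[
g(y,\mu)=g_0(y)+\Big(1+\Big(\int z\,\mu(\d z)\Big)^2\Big)^{1/2},
\]
where $g_0\in C_c^\infty(\R)$ equals $(y^2-1)^2-y^2/2$ on $[-2,2]$. For $\sigma=0$,
\[
J(u)=\frac12\,\E\int_0^1(u_t-X_1)^2\d t+\E\big[(X_1^2-1)^2\big]+\big(1+(\E[X_1])^2\big)^{1/2}\ge1 .
\]
The controls ${\rm sgn}(W_\ep)1_{\{t>\ep\}}$ show that the infimum is $1$. Attaining it requires $u_t=X_1\in\{-1,1\}$ a.e.\ and $\E[X_1]=0$. Blumenthal's zero-one law excludes this in $\U$, so (ii) fails. If we delete the second term of $g$, both $u\equiv1$ and $u\equiv-1$ are optimal, so (iii) fails. For every constant $\sigma\ne0$ and every $H\in(0,1)$, Theorem \ref{main} applies to both problems.
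\end{remark}

\begin{remark}
We do not claim that the system \eqref{state}, \eqref{adj}, \eqref{vi} has only one solution, or that all its solutions are optimal. We also do not know whether (H4) is necessary.
\end{remark}

\end{document}
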